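# AdamW through the Lens of Noisy Signs: What It Minimizes at a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact gradients, the limits of AdamW are KKT points of the loss on an $\ell_\infty$ ball. What takes the place of this problem when the batch size and the momentum parameters stay fixed has remained open. We show that the constraint turns into a convex regularizer determined by the law of the noise. The key fact is that, for $\beta_1\le\beta_2$, the mean update of Adam under additive noise is exactly that of SignSGD under another noise. This holds for skewed, discrete and heavy-tailed laws alike. Under smooth additive noise, we prove that AdamW, Lion and Muon approach the stationary points of the regularized loss. For convex losses they converge to its unique minimizer, with mean squared error $\tilde O(1/k)$. On Gaussian least squares with true mini-batch sampling, AdamW minimizes the regularized *square root* of the loss. For general finite sums we characterize every possible limit, and we show that unrestricted state-dependent noise need not admit any objective.

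## 1 Introduction

Most large models are trained with a normalized update and decoupled weight decay (Loshchilov and Hutter, 2019):

$$x_{k+1}=x_k-\eta_k(u_k+\theta x_k).\tag{1}$$

Here $u_k$ is computed from stochastic gradients of a loss $f:\mathbb R^d\to\mathbb R$, and $\theta>0$. AdamW, Lion and Muon all have this form. Since the decay bypasses the normalization, they do not minimize $f+\frac\theta2\|x\|^2$.

Xie and Li (2024) found the right problem for full-batch AdamW with $\beta_1\le\beta_2$ and no stabilizer: if the iterates converge, the limit is a KKT point of $f$ on $\{\|x\|_\infty\le1/\theta\}$. Their work leaves the stochastic case open. Analyses of Lion and Muon reach the analogous constrained problems by making the noise in the momentum vanish. At a fixed batch size and fixed $\beta$s it does not vanish, however small the step size is.

Our starting point is an observation of Compagnoni et al. (2024): noise turns the discontinuous update of SignSGD into the smooth drift $1-2\mathbb P(\nabla f(x)+Z<0)$. They use this drift to study convergence speed and stationary fluctuations. We use the fact that it is a rescaled distribution function, and hence the derivative of a convex function. The conjugate of that function is the regularizer that weight decay implements.

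The obstacle is Adam itself. Its update is a ratio of two correlated moving averages, and along a given noise sequence it can decrease when the gradient increases. We prove that its expectation cannot.

**Contributions.**

1. For $\beta_1\le\beta_2$ and i.i.d. additive noise with a moment of some positive order, the mean update of Adam is strictly increasing in the gradient. It is therefore a SignSGD drift (Theorem 3.2).
2. We identify the objective of AdamW, Lion and Muon under additive and loss-dependent noise. We prove convergence with rates, without growing batches and without sending any $\beta$ to one (Theorem 3.4).
3. We prove the same for AdamW on Gaussian least squares with sampled mini-batches of any size. With uncorrelated features, the limit lies in a Euclidean ball whose radius does not depend on the dimension (Corollary 3.5).
4. For arbitrary finite sums we prove a stochastic counterpart of the theorem of Xie and Li (Theorem 3.6). We also show that a global objective requires some restriction on the noise (Proposition 3.7).

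## 2 Related work

**Objectives of decoupled weight decay.** Zhou et al. (2024) describe AdamW through a quadratic penalty that changes with the second-moment estimate. Chen et al. (2024) show that Lion solves an $\ell_\infty$-constrained problem. They also show that replacing the sign by the gradient of a chosen convex function yields its conjugate as a regularizer. That is the closest precedent for our objective, in which the convex function is produced by the noise. Chen et al. (2025), Pethick et al. (2025), and Sfyraki and Wang (2025) treat Muon and related methods as constrained solvers. In their stochastic bounds the noise is an error term. We determine the point to which it moves the solution.

**The mean update of Adam.** Balles and Hennig (2018) interpret Adam as a sign damped by the relative variance. Orvieto and Gower (2025) make this interpretation exact for $\beta_1=\beta_2$. Dereich and Jentzen (2024) introduce the Adam vector field, which is the drift below, and prove convergence to its zeros under a stability hypothesis. Dereich et al. (2025) show that these zeros can miss the minimizer. Monotonicity for general noise and all $\beta_1\le\beta_2$ is, to our knowledge, new. Other effects of noise on implicit bias are studied by Cattaneo and Shigida (2026), Li et al. (2026), and Zhang et al. (2026).

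**Tools.** The duality between perturbation and regularization is classical (Hofbauer and Sandholm, 2002; Abernethy et al., 2014). Dubois-Taine et al. (2022) exploit it by deliberately perturbing a Frank–Wolfe oracle. Our descent inequality is that of the generalized conditional gradient method (Bach, 2015). Freezing the iterate over a short window is standard in stochastic approximation (Benveniste et al., 1990).

## 3 Formal statements & insights: the objectives

This section states the results and the ideas behind them. Complete proofs are in the appendix.

**Assumptions and notation.** The gradient of $f$ is locally Lipschitz and $x_0$ is fixed. Given the past $\mathcal F_k=\sigma(g_0,\dots,g_{k-1})$, the stochastic gradient $g_k$ has law $Q_{x_k}$. We set $\gamma_k=\theta\eta_k$ and consider two families of updates.

- **AdamW.** Let $0\le\beta_1\le\beta_2<1$, $\beta_2>0$ and $\epsilon\ge0$. Put $a_j=(1-\beta_1)\beta_1^j$ and $b_j=(1-\beta_2)\beta_2^j$. Coordinate-wise, with $0/0=0$,
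$$u_k=\frac{\hat m_k}{\sqrt{\hat v_k}+\epsilon},\qquad \hat m_k=\frac{\sum_{j\le k}a_jg_{k-j}}{1-\beta_1^{k+1}},\qquad \hat v_k=\frac{\sum_{j\le k}b_jg_{k-j}^2}{1-\beta_2^{k+1}}.$$
- **Norm-based methods.** Here $u_k=\nabla N(\sum_{j\le k}a_jg_{k-j})$, where $\nabla N$ is a measurable subgradient of a norm $N$. The weights $a_j\ge0$ sum to one, decay geometrically, and satisfy $a_0>0$. The $\ell_1$ norm gives SignSGD, Signum and Lion. The nuclear norm gives Muon with exact orthogonalization.

For a sequence of gradients $Y=(Y_0,Y_1,\dots)$, newest first, let $m=\sum_ja_jY_j$ and $v=\sum_jb_jY_j^2$. We write $U(Y)=m/(\sqrt v+\epsilon)$ for AdamW and $U(Y)=\nabla N(m)$ for norm-based methods.

**Definition 3.1 (Drift, response and regularizer).** The *drift* is $D(x)=\mathbb E\,U(Y)$, with $Y_j$ i.i.d. from $Q_x$. The *response* to a noise $Z$ is
$$F(p)=\mathbb E\,U(p+Z_0,p+Z_1,\dots),$$
where the $Z_j$ are i.i.d. copies of $Z$. If $F=\nabla\Phi$ for a convex $\Phi$ with $\Phi(0)=0$, the *regularizer* is
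$$R(x)=\theta^{-1}\Phi^*(-\theta x),$$
where $\Phi^*$ is the convex conjugate.

By conjugacy,

$$-p\in\partial R(x)\iff \theta x+F(p)=0.\tag{2}$$

### 3.1 Adam as a noisy sign

**Theorem 3.2.** Consider one coordinate of AdamW. Let $\mathbb E|Z|^q<\infty$ for some $q>0$, and assume that $Z$ is non-constant or that $\epsilon>0$. Then $F$ is continuous and strictly increasing, with $F(\pm\infty)=\pm1$. Equivalently, there is a random variable $W$ with a continuous, strictly increasing distribution function such that
$$F(t)=1-2\,\mathbb P(t+W<0)\qquad\text{for all }t\in\mathbb R.$$

*Proof idea.* Write the derivative of $U$ as a sum over pairs of past gradients. Each pair contributes a nonnegative term and a term of indefinite sign. Exchanging the two gradients shows that the second term has nonnegative mean when $\beta_1\le\beta_2$. ∎

Thus AdamW has a regularizer $R(x)=\sum_ir_i(x_i)$, which is infinite outside the cube $\|x\|_\infty\le1/\theta$. In the open cube, (2) gives

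$$r_i'(x_i)=\text{the quantile of }W_i\text{ at level }\frac{1+\theta x_i}{2}.\tag{3}$$

The slope diverges at the faces of the cube, so $R$ acts as a barrier.

**Remark.** A condition on the $\beta$s is needed. For $\epsilon=0$ and bounded centered noise of variance $\sigma^2>0$, a Taylor expansion as $t\to\infty$ gives
$$F(t)=1-\frac{\sigma^2}{2t^2}\Big(1+2\sum_ja_jb_j-3\sum_jb_j^2\Big)+O(t^{-3}).$$
The bracket is negative for $(\beta_1,\beta_2)=(0.3,0.1)$. In that case $F$ approaches $1$ from above and is not increasing.

### 3.2 Convergence to the regularized problem

We consider two noise models. Each comes with an *effective loss* $\varphi$.

**Model A (additive or loss-dependent noise).** The stochastic gradient is $\nabla f(x)+s(f(x))Z$. The function $s$ is positive and $C^1$ on an open interval containing the range of $f$. For AdamW with $\epsilon>0$ we require $s\equiv1$. The vector $Z$ has a moment of some positive order and a $C^1$ density $\nu$ with
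$$\int(1+\|z\|)\|\nabla\nu(z)\|\,dz<\infty.$$
This covers nondegenerate Gaussian and Student laws, including the Cauchy law. Set $\varphi=h\circ f$ with $h'=1/s$, and let $F$ be the response to $Z$. For additive noise, $\varphi=f$.

**Model B (mini-batch least squares).** Features are $\xi\sim\mathcal N(0,H)$ with $H\succ0$. Labels are $\langle\xi,x^\circ\rangle$ plus independent $\mathcal N(0,\varsigma^2)$ noise, with $\varsigma>0$. The loss $f$ is half the mean squared error. Each step of AdamW, with $\epsilon=0$, uses $B\ge1$ fresh samples. Set
$$\varphi(x)=\sqrt{2f(x)}=\sqrt{(x-x^\circ)^\top H(x-x^\circ)+\varsigma^2},$$
which is convex. For $|\rho|\le1$, let $F_B(\rho)=\mathbb E\,U(Y)$ with
$$Y_j=(1+\rho)V_j-(1-\rho)V_j',$$
where all $V_j,V_j'$ are independent $\chi^2_B$ variables. Extend $F_B$ by its endpoint values outside $[-1,1]$. In this model, define $F(p)_i=F_B(p_i/\sqrt{H_{ii}})$.

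**Lemma 3.3.** In both models, $D=F\circ\nabla\varphi$, where $F$ is bounded, Lipschitz, and the gradient of a convex function. In Model B, $F_B$ is odd and strictly increasing on $[-1,1]$.

Hence $R$ is strongly convex with bounded domain. Define
$$J=\varphi+R,\qquad G(x)=\theta x+F(\nabla\varphi(x)).$$
By (2), the zeros of $G$ are exactly the stationary points of $J$.

**Theorem 3.4.** Assume Model A or Model B. Let $\gamma_k\in(0,1]$ be non-increasing with $\gamma_k\le2\gamma_{2k}$. There is a constant $C$, independent of the step sizes and of time, such that the following hold.

1. If $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2\log^2(2/\gamma_k)<\infty$, then $G(x_k)\to0$ almost surely. In particular, every limit point is stationary for $J$.
2. If $\gamma_k\equiv\gamma$, then
$$\frac1T\sum_{k<T}\mathbb E\|G(x_k)\|^2\le C\Big(\frac1{\gamma T}+\gamma\log^2\frac2\gamma\Big).$$
3. If $\varphi$ is convex, then $J$ has a unique minimizer $x_*$, and $x_k\to x_*$ almost surely under the conditions of item 1. Moreover, for $k\ge1$,
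$$\mathbb E\|x_k-x_*\|^2\le\begin{cases}C\big(\exp(-\gamma k)+\gamma\log^2(2/\gamma)\big)&\text{if }\gamma_k\equiv\gamma,\\[2pt] C\log^2(k+1)/k&\text{if }\gamma_k=2/(k+2).\end{cases}$$

*Proof idea.* Weight decay makes $x_k$ a moving average of past updates. Split it into an average of drifts and an average of fluctuations. The first part follows an inexact conditional gradient method on $J$. The second is small because the optimizer forgets old gradients and the noise smooths its discontinuities. ∎

**Remark.** Take AdamW with $s\equiv1$, $\epsilon=0$ and convex $f$. Replacing $Z$ by $\sigma Z$ replaces $R$ by $\sigma R$. Since $R\ge0$, we have $f(x_*)\le f(z)+\sigma R(z)$ for every $z$ in the open cube. Letting $\sigma\to0$ recovers the constrained problem of Xie and Li.

> **Conclusion:** Under additive noise, the limit of AdamW lies on the central path of a barrier method, and the noise level is the barrier parameter. Decaying the step size removes the fluctuations but not the barrier.

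#### 3.2.1 Sampling noise in least squares

In Model B, Theorem 3.4 says that AdamW converges to the minimizer of
$$\sqrt{2f(x)}+\frac1\theta\sum_i\sqrt{H_{ii}}\;\Phi_B^*(\theta x_i),\qquad \Phi_B(\rho)=\int_0^\rho F_B.$$
As in the square-root lasso (Belloni et al., 2011), the shrinkage scales with the size of the residual.

**Corollary 3.5.** In Model B the following hold.

1. If $H$ is diagonal, then $\|x_*\|_2\le\Lambda_B/\theta$. Here $\Lambda_B$ is the Lipschitz constant of $F_B$, which depends only on $B,\beta_1,\beta_2$.
2. Suppose $\theta\|x^\circ\|_\infty<F_B(1)$. Then $x_*\to x^\circ$ as $\varsigma\to0$ if and only if $\|H^{-1/2}\nabla R(x^\circ)\|_2\le1$.

> **Conclusion:** The full-batch cube contains points of norm $\sqrt d/\theta$. With uncorrelated features and a fixed batch size, the limit stays in a Euclidean ball of radius independent of $d$. Sampling noise therefore changes the geometry of the implicit constraint.

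### 3.3 General state-dependent noise

Let $f$ be a finite average of $C^1$ functions, and let $g_k=\nabla f_{I_k}(x_k)$ for i.i.d. mini-batches $I_k$ of fixed size. Write $R_x$ for the barrier (3) built from the law of $\nabla f_I(x)-\nabla f(x)$. Theorem 3.2 applies to this law because it needs no density.

**Theorem 3.6.** Run AdamW with $\epsilon>0$ and non-increasing step sizes satisfying $\sum_k\eta_k=\infty$. Almost surely on the event that $x_k$ converges, its limit $x_\infty$ is a stationary point of $f+R_{x_\infty}$, and $\|x_\infty\|_\infty<1/\theta$. If $f$ is convex, then $x_\infty$ is the unique minimizer of $f+R_{x_\infty}$.

Here the barrier depends on the limit. In general, no single function serves as an objective for the dynamics.

**Proposition 3.7.** Consider AdamW with $\epsilon=0$. There are a strongly convex quadratic on $\mathbb R^2$ and centered Gaussian noise for which $\dot x=-D(x)-\theta x$ has non-constant periodic orbits. The noise covariance is continuous in $x$, diagonal, and bounded above and away from zero. Consequently, no function decreases strictly along all non-constant trajectories.

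## 4 Examples: closed forms

The table gives the regularizer of one coordinate, up to an additive constant. The AdamW rows are limits as $\beta_2\to1$ with $\epsilon=0$, justified in Appendix A.2. The Lion rows are exact and follow from (3) with $W=\sum_ja_jZ_j$. We write $\sigma_a=\sigma(\sum_ja_j^2)^{1/2}$.

| Method and noise | Response | Regularizer |
|---|---|---|
| AdamW, centered noise of variance $\sigma^2$ | $t/\sqrt{t^2+\sigma^2}$ | $-\frac\sigma\theta\sqrt{1-\theta^2x^2}$ |
| AdamW, Model B | $\rho/\sqrt{\rho^2+(1+\rho^2)/B}$ | $-\frac{\sqrt{H_{ii}}}{\theta(B+1)}\sqrt{B-(B+1)\theta^2x^2}$, for $\theta^2x^2<\frac B{B+2}$ |
| Lion, Gaussian of variance $\sigma^2$ | $\mathrm{Erf}\big(t/(\sqrt2\sigma_a)\big)$ | $-\sqrt{\frac2\pi}\frac{\sigma_a}\theta\exp\big(-\mathrm{Erf}^{-1}(\theta x)^2\big)$ |
| Lion, Cauchy of scale $\sigma$ | $\frac2\pi\arctan(t/\sigma)$ | $-\frac{2\sigma}{\pi\theta}\log\cos\frac{\pi\theta x}2$ |

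The first response is the SignSGD drift that Compagnoni et al. (2024) obtain for Student noise with two degrees of freedom. Near the origin its regularizer is the ridge penalty $\theta\sigma x^2/2$. When $\sigma\propto B^{-1/2}$, their scaling rule $\theta\propto\sqrt B$ preserves this penalty, although it shrinks the cube.

## 5 Conclusion

At fixed batch size and momentum, gradient noise converts the norm constraint of decoupled weight decay into a convex regularizer. For AdamW this rests on the monotonicity of its mean update. We proved convergence to the resulting problem under additive noise, loss-dependent noise, and Gaussian least-squares sampling.

**Limitations.** For general finite sums we characterize limits but do not prove that they exist. The constants in Theorem 3.4 depend on the problem, the dimension and the hyperparameters, and we have not optimized them.

**Future work.** Two natural questions are the exact range of $\beta_1>\beta_2$ in which Theorem 3.2 survives, and which other data distributions admit an objective.

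## Appendix A Technical results

A moment of positive order makes the series $m$ and $v$ converge almost surely. Since $\beta_1^2<\beta_2$, the constant $M=(\sum_ja_j^2/b_j)^{1/2}$ is finite. By Cauchy–Schwarz,

$$\sum_ja_j|Y_j|\le M\sqrt v.\tag{4}$$

Hence $U$ and $u_k$ are uniformly bounded for AdamW, as they are for norm-based methods.

### A.1 Monotonicity

We prove a statement that covers both additive noise and least squares. In this appendix, $U$ is one coordinate of the AdamW update.

**Lemma A.1.** Let $(Z_j,S_j)$ be i.i.d. copies of $(Z,S)$, where $S>0$, $\mathbb ES^2<\infty$, $\mathbb E|Z|^q<\infty$ for some $q>0$, and $Z/S$ is non-constant. Put $Y_j(t)=Z_j+tS_j$ and $F(t)=\mathbb E\,U(Y(t))$. Then $F$ is continuous. For an open interval $I$, the following also hold.

1. Suppose that, for each $t\in I$, the variable $Y_0(t)$ is non-constant and $y\mapsto y/\psi_t(y)$ is strictly increasing, where $\psi_t(y)=\mathbb E[S_0\mid Y_0(t)=y]$. Then $F$ is strictly increasing on $I$.
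2. Suppose that $\mathbb P(|Y_0(t)|\le r)\le Cr^q$ for all $t\in I$ and $r>0$. Then $F$ is Lipschitz on $I$.

*Proof.* Almost surely the ratios $Z_j/S_j$ are not all equal, so $v(t)>0$ for every $t$. As $m$ is affine and $v$ is quadratic in $t$, the map $t\mapsto U(Y(t))$ is smooth. Bounded convergence gives the continuity of $F$.

Set
$$w(v)=\frac1{\sqrt v(\sqrt v+\epsilon)^2},\qquad m_S=\sum_ka_kS_k,\qquad \Xi=m_S+M\Big(\sum_jb_jS_j^2\Big)^{1/2}.$$
The function $w$ is decreasing and $\mathbb E\,\Xi^2<\infty$. Differentiation gives

$$\begin{aligned}\frac{dU}{dt}&=\frac{m_S}{\sqrt v+\epsilon}-w(v)\,m\sum_jb_jY_jS_j\\&=\frac{\epsilon\, m_S}{(\sqrt v+\epsilon)^2}+w(v)\sum_{j,k}a_kb_jY_j(S_kY_j-S_jY_k).\end{aligned}\tag{5}$$

The first line, (4) and Cauchy–Schwarz imply

$$|dU/dt|\le\Xi/(\sqrt v+\epsilon).\tag{6}$$

*Item 1 for $\epsilon>0$.* By (6) we may differentiate under the expectation. The absolute values of the terms of the double series in (5), including the factor $w(v)$, sum to at most $v\,w(v)\,\Xi\le\Xi/\epsilon$. We may therefore integrate term by term and regroup.

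Conditioning on all the $Y_j$ replaces each $S_k$ by $\psi_t(Y_k)$. Define
$$\Delta_{jk}=\psi_t(Y_k)Y_j-\psi_t(Y_j)Y_k.$$
By hypothesis, $\Delta_{jk}$ has the sign of $Y_j-Y_k$. Grouping $(j,k)$ with $(k,j)$ yields
$$F'(t)\ge\sum_{j<k}\mathbb E\big[w(v)\Delta_{jk}\,(a_kb_jY_j-a_jb_kY_k)\big].$$
The summand equals

$$\frac{a_jb_k+a_kb_j}2\,\mathbb E\big[w(v)\Delta_{jk}(Y_j-Y_k)\big]-\frac{a_jb_k-a_kb_j}2\,\mathbb E\big[w(v)\Delta_{jk}(Y_j+Y_k)\big].\tag{7}$$

The first expectation is nonnegative. Since $\beta_1\le\beta_2$,
$$a_jb_k-a_kb_j=a_jb_j\big(\beta_2^{k-j}-\beta_1^{k-j}\big)\ge0.$$

It remains to show that the second expectation is nonpositive. Exchange $Y_j$ and $Y_k$. This preserves the joint law and reverses the sign of $\Delta_{jk}(Y_j+Y_k)$. It changes $v$ into $\tilde v$, where
$$v-\tilde v=(b_j-b_k)(Y_j^2-Y_k^2).$$
Therefore
$$\mathbb E\big[w(v)\Delta_{jk}(Y_j+Y_k)\big]=\tfrac12\,\mathbb E\big[(w(v)-w(\tilde v))\,\Delta_{jk}(Y_j+Y_k)\big].$$
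These expectations are finite because $Y_j^2,Y_k^2\le v/b_k$. The factor $\Delta_{jk}(Y_j+Y_k)$ has the sign of $Y_j^2-Y_k^2$, which is the sign of $v-\tilde v$. Since $w$ is decreasing, the integrand on the right is nonpositive.

Every summand (7) is thus nonnegative. Keeping only the pair $(0,1)$, we obtain for $t_1<t_2$ in $I$

$$F(t_2)-F(t_1)\ge\frac{a_0b_1}2\int_{t_1}^{t_2}\mathbb E\big[w(v)\Delta_{01}(Y_0-Y_1)\big]\,dt>0.\tag{8}$$

The last inequality holds because $\mathbb P(Y_0\ne Y_1)>0$.

*Item 1 for $\epsilon=0$.* Let $\epsilon\downarrow0$ in (8). The left side converges by bounded convergence, while the positive lower bound increases.

*Item 2.* Since $v\ge b_n\max_{j\le n}Y_j^2$, we have $\mathbb P(v\le b_nr^2)\le(Cr^q)^{n+1}$. Choosing $(n+1)q>2$ gives $\sup_{t\in I}\mathbb E[1/v]<\infty$. Now integrate (6) in $t$ and apply Cauchy–Schwarz. ∎

**Proof of Theorem 3.2.** If $Z$ is non-constant, apply Lemma A.1 with $S=1$ and $I=\mathbb R$. If $Z=z$ is constant and $\epsilon>0$, then $F(t)=(t+z)/(|t+z|+\epsilon)$, which is continuous and strictly increasing. As $t\to\pm\infty$, almost surely $m/|t|\to\pm1$ and $v/t^2\to1$. Bounded convergence gives $F(\pm\infty)=\pm1$. Take $W$ with distribution function $y\mapsto(1-F(-y))/2$. ∎

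### A.2 The limit $\beta_2\to1$

Let $\epsilon=0$, and let the $Y_j$ be i.i.d. with $0<\mathbb EY_0^2<\infty$. Put $c_j=\mathbb E[Y_j^2/v]$. For $j<k$, the same exchange gives
$$c_j-c_k=\tfrac12\mathbb E\big[(Y_j^2-Y_k^2)(1/v-1/\tilde v)\big]\le0.$$
The tails of the weights satisfy $\sum_{j\ge n}a_j=\beta_1^n\le\beta_2^n=\sum_{j\ge n}b_j$. With Jensen's inequality, this gives
$$\mathbb EU^2\le\sum_ja_jc_j\le\sum_jb_jc_j=1.$$
As $\beta_2\to1$, the weighted law of large numbers gives $v\to\mathbb EY_0^2$ in probability. Thus $U-m/\sqrt{\mathbb EY_0^2}$ tends to zero in probability and is bounded in $L^2$. It follows that $\mathbb EU\to\mathbb EY_0/\sqrt{\mathbb EY_0^2}$.

This gives the two AdamW responses in Section 4. They are continuous and strictly increasing, so the inverses converge locally uniformly in the interior of the range. Integrating the inverses gives the regularizers.

## Appendix B Formal derivation – The noise models

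Let $\mathcal K$ be a closed ball centered at the origin that contains $x_0$ and all possible values of $u_k/\theta$ and $U/\theta$. For $\gamma_k\le1$, the update (1) is a convex combination of $x_k$ and $-u_k/\theta$. All iterates therefore lie in $\mathcal K$. From now on, $C$ denotes constants independent of time and of the step sizes.

**Lemma B.1.** In both models there is $q\in(0,\frac12]$ such that, for $x,y\in\mathcal K$, $g\sim Q_x$, $z\in\mathbb R^d$ and $r>0$:

1. $\mathbb E\|g\|^q\le C$.
2. $\mathbb P(|g^i|\le r)\le Cr^q$ for every coordinate $i$.
3. $\mathrm{TV}(\mathrm{law}(g+z),Q_y)\le C(\|x-y\|+\|z\|^q)$.

*Proof.* Item 1 is immediate in both models.

*Model A.* On $\mathcal K$, the scale $s\circ f$ is Lipschitz and bounded away from zero. The $i$-th marginal density of $Z$ is at most $\|\partial_i\nu\|_{L^1}$, which gives item 2.

The density of $\mu+sZ$ is $s^{-d}\nu((\cdot-\mu)/s)$. Its derivatives in $\mu$ and in $s$ have $L^1$ norm at most
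$$s^{-1}\Big(d+\int(1+\|z\|)\|\nabla\nu(z)\|\,dz\Big).$$
The total variation distance is therefore at most $\min\{1,C(\|x-y\|+\|z\|)\}$. This gives item 3.

*Model B.* The residual of a sample is $\mathcal N(0,\varphi^2)$, and its covariance with $\xi$ is $\nabla f=\varphi\nabla\varphi$. Its correlation with $\xi^i$ is thus $\rho_i=\partial_i\varphi/\sqrt{H_{ii}}$.

The product of two standard normals with correlation $\rho$ has the law of $\frac12[(1+\rho)X^2-(1-\rho)X'^2]$, for independent standard normals $X,X'$. Summing over the batch,

$$g^i\overset{d}{=}\frac{\varphi(x)\sqrt{H_{ii}}}{2B}\big[(1+\rho_i)V-(1-\rho_i)V'\big],\tag{9}$$

with $V,V'$ independent $\chi^2_B$ variables. One of the coefficients $1\pm\rho_i$ is at least $1$, and $\chi^2_B$ gives mass at most $C\sqrt r$ to any interval of length $2r$. Hence the bracket lies in $[-r,r]$ with probability at most $C\sqrt r$, uniformly over $|\rho_i|\le1$. This proves item 2 with $q=\frac12$.

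For item 3, let $\chi\sim\chi^2_B/B$ be the mean of the squared standardized residuals. Given $\chi$, the vector $g$ is Gaussian with mean $\chi\nabla f(x)$ and covariance $\chi\Sigma_x$, where
$$\Sigma_x=\varphi^2(H-\nabla\varphi\nabla\varphi^\top)/B.$$
We have

$$\nabla\varphi^\top H^{-1}\nabla\varphi=1-\varsigma^2/\varphi^2<1.\tag{10}$$

So $\Sigma_x$ is Lipschitz and uniformly positive definite on $\mathcal K$. By Pinsker's inequality for Gaussians, the conditional total variation distance is at most
$$C(1+\sqrt\chi)\|x-y\|+\min\{1,C\|z\|/\sqrt\chi\}.$$
Take expectations, using $\min\{1,t\}\le\sqrt t$ and $\mathbb E\chi^{-1/4}<\infty$. ∎

**Proof of Lemma 3.3.** The function $F$ is bounded because $U$ is.

*Model A.* The stochastic gradient is $s(f(x))(\nabla\varphi(x)+Z)$. Either $s\equiv1$, or $U$ is almost surely invariant under positive scaling. Hence $D=F\circ\nabla\varphi$.

For AdamW, $F(p)_i$ depends only on $p_i$. It is increasing and Lipschitz by Lemma A.1, since $Z^i$ has a bounded density. Thus $F$ is the gradient of a separable convex function.

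For norm-based methods, let $W=\sum_ja_jZ_j$ and
$$\Phi(p)=\mathbb E[N(p+W)-N(W)].$$
This function is finite and convex. Since $W$ has a density, $N$ is almost surely differentiable at $p+W$, and dominated convergence gives $\nabla\Phi=F$. Shifting $a_0Z_0$ by $z$ changes its law by at most $C\|z\|$ in total variation. As $\nabla N$ is bounded, $F$ is Lipschitz.

*Model B.* Equation (9) and scale invariance give $D=F\circ\nabla\varphi$. Exchanging $V$ and $V'$ shows that $F_B$ is odd. We apply Lemma A.1 with
$$Z=V-V',\qquad S=V+V',\qquad I=(-1,1).$$
The hypothesis of its item 2 was checked after (9).

For its item 1, condition on $Y_0(\rho)=y>0$. Then $S=(y+2V')/(1+\rho)$. The conditional density of $\omega=V'/y$ is proportional to
$$\big[\omega\,(1+(1-\rho)\omega)\big]^{B/2-1}\exp\Big(-\frac{y\,\omega}{1+\rho}\Big),\qquad\omega>0.$$
The derivative of its mean with respect to $y$ is $-\mathrm{Var}(\omega\mid y)/(1+\rho)<0$. Consequently
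$$\frac{y}{\psi_\rho(y)}=\frac{1+\rho}{1+2\,\mathbb E[\omega\mid y]}$$
is positive and strictly increasing for $y>0$. By symmetry, $\psi_\rho(y)=\psi_{-\rho}(-y)$, so the ratio is negative and strictly increasing for $y<0$. The value $y=0$ has probability zero.

Lemma A.1 now shows that $F_B$ is strictly increasing and Lipschitz on $[-1,1]$. Its extension is non-decreasing and Lipschitz on $\mathbb R$, so $F$ is the gradient of a separable convex function. ∎

## Appendix C Formal derivation – Convergence

Throughout this appendix we work under the assumptions of Theorem 3.4.

**Lemma C.1 (Averaging).** There is $\lambda\in(0,1)$, independent of the step sizes, such that for $0\le l\le k$ and $\tau=k-l$,
$$\mathbb E\big\|\mathbb E[u_k\mid\mathcal F_l]-D(x_l)\big\|\le C(\lambda^\tau+\tau^2\gamma_l).$$

*Proof.* Let $U^\tau(Y)=U(Y_0,\dots,Y_\tau,0,0,\dots)$. Take $Y$ to be either $(g_k,\dots,g_0,0,\dots)$ or an i.i.d. sequence from $Q_x$ with $x\in\mathcal K$. We first show that

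$$\mathbb E\big\|\mathbb E[U(Y)-U^\tau(Y)\mid Y_1,Y_2,\dots]\big\|\le C\lambda^\tau.\tag{11}$$

Write $m=m'+m''$ and $v=v'+v''$, where the double primes collect the indices $j>\tau$.

For AdamW, fix a coordinate. By (4), $|m'|\le M\sqrt{v'}$ and $|m''|\le M\sqrt{v''}$. Together with $\sqrt v-\sqrt{v'}\le\sqrt{v''}$, this gives
$$|U-U^\tau|\le2M\sqrt{v''/v}\le2M\min\Big\{1,\frac{\sqrt{v''}}{\sqrt{b_0}\,|Y_0|}\Big\}.$$
Lemma B.1 and subadditivity give $\mathbb E(v'')^{q/2}\le C\beta_2^{q\tau/2}$. By Markov's inequality and item 2 of that lemma,
$$\mathbb P\big(\sqrt{v''}>\beta_2^{\tau/4}\big)\le C\beta_2^{q\tau/4},\qquad \mathbb P\big(|Y_0|\le\beta_2^{\tau/8}\big)\le C\beta_2^{q\tau/8}.$$
Outside these two events, $|U-U^\tau|\le C\beta_2^{\tau/8}$. This proves (11) for AdamW.

For norm-based methods, adding $m''$ amounts to shifting $Y_0$ by $m''/a_0$. By item 3 of Lemma B.1, the conditional expectation in (11) has norm at most $C\|m''\|^q$. Since $\mathbb E\|m''\|^q\le C\sum_{j>\tau}a_j^q$, (11) holds here too.

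Next, $u_k$ differs from $U(g_k,\dots,g_0,0,\dots)$ only through the bias corrections of AdamW. These multiply its numerator and denominator by $1+O(\beta_2^k)$, so the difference is $O(\beta_2^\tau)$.

Finally, $\|x_j-x_l\|\le C\tau\gamma_l$ for $l\le j\le k$. Condition on $\mathcal F_l$ and couple one gradient at a time, using item 3 of Lemma B.1. The law of $(g_l,\dots,g_k)$ is then within $C\tau^2\gamma_l$ of $Q_{x_l}^{\otimes(\tau+1)}$ in total variation. Apply this to the bounded function $U^\tau$, and use (11) for both sequences. ∎

**Proof of Theorem 3.4.** Define
$$y_0=-D(x_0)/\theta,\qquad y_{k+1}=(1-\gamma_k)y_k-\eta_kD(x_k),\qquad e_k=x_k-y_k.$$
Each $y_k$ is a convex combination of points of the form $-F(p)/\theta$, so $y_k\in\mathcal K\cap\operatorname{dom}R$. Put
$$\delta_k=\lambda^{k/2}+\gamma_k\log^2(2/\gamma_k).$$

*Step 1: the fluctuations.* With $\zeta_k=u_k-D(x_k)$, we have
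$$e_{k+1}=(1-\gamma_k)e_k-\eta_k\zeta_k.$$
Both $e_k$ and $\zeta_k$ are bounded. Choose
$$\tau=\min\Big\{\lfloor k/2\rfloor,\Big\lceil\frac{\log(1/\gamma_k)}{\log(1/\lambda)}\Big\rceil\Big\},\qquad l=k-\tau.$$
Since $2l\ge k$, we have $\gamma_l\le2\gamma_{2l}\le2\gamma_k$.

The drift $D$ is Lipschitz on $\mathcal K$. Replacing $e_k$ by $e_l$ and $D(x_k)$ by $D(x_l)$ therefore changes $\langle e_k,\zeta_k\rangle$ by at most $C\tau\gamma_l$. Because $e_l$ is $\mathcal F_l$-measurable, Lemma C.1 gives $|\mathbb E\langle e_k,\zeta_k\rangle|\le C\delta_k$. Expanding the square,

$$\mathbb E\|e_{k+1}\|^2\le(1-2\gamma_k)\,\mathbb E\|e_k\|^2+C\gamma_k\delta_k.\tag{12}$$

*Step 2: the gap.* Let $\Lambda$ be a Lipschitz constant of $F$. Write $p=\nabla\varphi(y_k)$ and
$$\Gamma_k=R(y_k)+\langle p,y_k\rangle+\Phi(p)/\theta.$$
The function $\Phi^*-\langle p,\cdot\rangle$ is $1/\Lambda$-strongly convex. Its minimum is $-\Phi(p)$, attained at $F(p)$. Evaluating it at $-\theta y_k$ gives

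$$\Gamma_k\ge\frac{\|G(y_k)\|^2}{2\theta\Lambda}.\tag{13}$$

*Step 3: descent.* Let $p'=\nabla\varphi(x_k)$ and $z=-F(p')/\theta$, so that $y_{k+1}=y_k+\gamma_k(z-y_k)$. Smoothness of $\varphi$ on $\mathcal K$ and convexity of $R$ give
$$J(y_{k+1})\le J(y_k)+\gamma_k\big[\langle p,z\rangle+R(z)-\langle p,y_k\rangle-R(y_k)\big]+C\gamma_k^2.$$
By Fenchel's equality, $\theta R(z)=\langle p',F(p')\rangle-\Phi(p')$. Hence
$$\theta\big[\langle p,z\rangle+R(z)\big]+\Phi(p)=\Phi(p)-\Phi(p')-\langle F(p'),p-p'\rangle\le\tfrac\Lambda2\|p-p'\|^2.$$
Since $\|p-p'\|\le C\|e_k\|$, there is a constant $A\ge1$ such that

$$J(y_{k+1})\le J(y_k)-\gamma_k\Gamma_k+A\gamma_k\|e_k\|^2+C\gamma_k^2.\tag{14}$$

The function $J$ is proper and lower semicontinuous with bounded domain, so it attains its minimum $J_*$. Set
$$L_k=\mathbb E\big[J(y_k)-J_*+A\|e_k\|^2\big]\ge0.$$
Then $L_0\le C$, and (12) and (14) give

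$$L_{k+1}\le L_k-\gamma_k\,\mathbb E\big[\Gamma_k+A\|e_k\|^2\big]+C\gamma_k\delta_k.\tag{15}$$

*Step 4: items 1 and 2.* The map $G$ is Lipschitz on $\mathcal K$, so (13) implies $\|G(x_k)\|^2\le C(\Gamma_k+A\|e_k\|^2)$. Summing (15),
$$\sum_{k<T}\gamma_k\,\mathbb E\|G(x_k)\|^2\le C+C\sum_{k<T}\gamma_k^2\log^2(2/\gamma_k).$$
This proves item 2.

Under the conditions of item 1, it also shows that $\sum_k\gamma_k\|G(x_k)\|^2<\infty$ almost surely. We have $\|G(x_{k+1})-G(x_k)\|\le C_1\gamma_k$ for some constant $C_1$. Suppose that $\|G(x_k)\|\ge2c$ for some $c>0$, and let $n$ be the first index with $\sum_{j=k}^n\gamma_j\ge c/C_1$. Then $\|G(x_j)\|\ge c$ for $k\le j\le n$, so the tail of the series from $k$ is at least $c^3/C_1$. This can happen for only finitely many $k$. Hence $G(x_k)\to0$.

*Step 5: item 3.* If $\varphi$ is convex, then $J$ is $(\theta/\Lambda)$-strongly convex. Its minimizer $x_*$ is its only stationary point. Since the iterates are bounded, item 1 gives almost sure convergence. Strong convexity also gives $\mathbb E\|x_k-x_*\|^2\le CL_k$.

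By convexity of $\varphi$ and the Fenchel–Young inequality,
$$J_*\ge\varphi(y_k)+\langle p,x_*-y_k\rangle+R(x_*)\ge J(y_k)-\Gamma_k.$$
Thus (15) becomes
$$L_{k+1}\le(1-\gamma_k)L_k+C\gamma_k\delta_k.$$
For constant $\gamma$, unrolling this recursion gives the first bound. For $\gamma_k=2/(k+2)$, it gives
$$(k+1)(k+2)L_{k+1}\le k(k+1)L_k+C\log^2(k+2),$$
and summing gives the second bound. ∎

**Proof of Corollary 3.5.** For item 1, (2) and the oddness of $F_B$ give $\theta|x_{*,i}|=|F_B(\rho_i)|\le\Lambda_B|\rho_i|$. For diagonal $H$, equation (10) gives $\sum_i\rho_i^2<1$.

For item 2, note that $R$ does not depend on $\varsigma$. On $\operatorname{dom}R$, the objective $J$ is within $\varsigma$ of the strongly convex function
$$J_0(x)=\|H^{1/2}(x-x^\circ)\|_2+R(x).$$
So $x_*$ converges to the minimizer of $J_0$ as $\varsigma\to0$. Since $F_B$ is strictly increasing on $[-1,1]$, the function $R$ is differentiable at $x^\circ$. Therefore $0\in\partial J_0(x^\circ)$ exactly when $\|H^{-1/2}\nabla R(x^\circ)\|_2\le1$. ∎

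## Appendix D Formal derivation – State-dependent noise

**Proof of Theorem 3.6.** Extend $(I_k)$ to a two-sided i.i.d. sequence, and put
$$\bar u_k(x)=U\big(\nabla f_{I_k}(x),\nabla f_{I_{k-1}}(x),\dots\big).$$
For each fixed $x$, the ergodic theorem gives $\frac1n\sum_{k<n}\bar u_k(x)\to D(x)$ almost surely. By (4), coordinate-wise,
$$|U(Y)-U(\tilde Y)|\le\frac{|m-\tilde m|+M|\sqrt v-\sqrt{\tilde v}|}{\epsilon}\le\frac{1+M}\epsilon\sup_j|Y_j-\tilde Y_j|.$$
There are finitely many batches, so the maps $\bar u_k$ are equicontinuous. Passing through a countable dense set, the ergodic limit holds almost surely for all $x$ at once.

Fix such an outcome on which $x_k\to x_\infty$. Then $g_k-\nabla f_{I_k}(x_\infty)\to0$. The weights are summable and the bias corrections tend to one, so $u_k-\bar u_k(x_\infty)\to0$. The averages $\bar z_n=\frac1n\sum_{k<n}(u_k+\theta x_k)$ therefore converge to $D(x_\infty)+\theta x_\infty$.

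Summing (1) by parts gives
$$x_0-x_n=\sum_{k=1}^{n-1}k(\eta_{k-1}-\eta_k)\,\bar z_k+n\eta_{n-1}\bar z_n.$$
The coefficients are nonnegative, and their sum $\sum_{k<n}\eta_k$ diverges. Dividing by this sum and letting $n\to\infty$ yields $D(x_\infty)+\theta x_\infty=0$.

Now $D(x_\infty)=F(\nabla f(x_\infty))$, where $F$ is the response to the noise at $x_\infty$. Theorem 3.2 and (2) show that $x_\infty$ is stationary for $f+R_{x_\infty}$. Each coordinate of $F$ lies in $(-1,1)$, so $\|x_\infty\|_\infty<1/\theta$. By (3), $R_{x_\infty}$ is strictly convex, which gives the last claim. ∎

**Proof of Proposition 3.7.** Let $F_0$ be the response to $\mathcal N(0,1)$. By symmetry and Theorem 3.2, it is an odd increasing homeomorphism from $\mathbb R$ onto $(-1,1)$.

Take $f(x)=\frac12\|x-c\|^2$ with $c=\frac2\theta(1,1)$, and let $z=\frac1{2\theta}(1,1)$. On the disc of radius $1/(8\theta)$ around $z$, define
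$$V(x)=\theta\,(z_2-x_2,\;x_1-z_1),\qquad \sigma_i(x)=\frac{c_i-x_i}{F_0^{-1}\big(\theta x_i+V_i(x)\big)}.$$
On this disc $\theta x_i+V_i(x)\in[\frac14,\frac34]$, so $\sigma_i$ is positive and continuous. Extend it to $\mathbb R^2$ by composing with the projection onto the disc.

With noise $\mathcal N(0,\mathrm{diag}(\sigma_i(x)^2))$, scale invariance gives, on the disc,
$$D_i(x)=F_0\Big(\frac{x_i-c_i}{\sigma_i(x)}\Big)=-\theta x_i-V_i(x).$$
The dynamics there is $\dot x=V(x)$, whose orbits are circles around $z$. ∎
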